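# Averaging the Phases: A Short Proof of the Expansion of Sinusoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Every hidden neuron of a sinusoidal neural network is a sum of sines, with frequencies that are integer combinations of the input frequencies and amplitudes that are products of Bessel functions. This expansion is the main theorem of Novello, Aldana, Araujo and Velho. However, its known proofs take the case of one input neuron as given and assemble the rest by multiplying and nesting Bessel series. We give a direct proof that needs neither step. The amplitudes are Fourier coefficients with respect to the *phases* of the neurons, and the integral for each coefficient splits into one copy of Bessel's defining integral per neuron. The argument uses only the exponential series and termwise integration. It applies to every width and depth, allows skip connections, and gives absolute convergence.

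## 1. Introduction

Sinusoidal multilayer perceptrons (MLPs) are widely used to represent images, sounds and surfaces [1]. Novello et al. [2] explain their capacity through an **amplitude-phase expansion** of the hidden neurons, which is the basis of their training scheme TUNER. A proof of such an expansion has two tasks: (1) to show that a convergent sum of harmonics **exists**; (2) to **identify its amplitudes**.

Previous proofs handle both tasks together. They start from the explicit expansion of a neuron of width one, the Jacobi–Anger identity, and carry it through the network. Width is handled by induction [2, 3] or by a product of series [4, 5], and depth by substituting series into one another [2]. The width-one case is thus imported, and the nested sums need a separate convergence argument.

We separate the two tasks, and each becomes short. Existence requires no formula, because the exponential of an absolutely convergent sum of harmonics is another such sum. To identify the amplitudes, we give every neuron a free phase and average over the phases. This avoids the input variable, in which different harmonics may share a frequency and the network need not be periodic. We contribute the following:

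- A proof of the main theorem of [2] (Thrm 1) in a few lines from the definition of the Bessel functions, with no quoted Bessel identity or Fourier convergence theorem.
- A proof of its extension to any depth (Thrm 3) by the same average and one substitution. It includes absolute convergence and covers any feedforward connection pattern.

We also include the classical argument for the amplitude bound (Thrm 2), so that all three theorems of [2] are proved here.

## 2. Related works

**Expansions of sinusoidal MLPs.** Novello [3] proved Thrm 1 by a joint induction on the width for sine and cosine neurons, separating even and odd Bessel terms. Novello et al. [2] follow this proof and add an induction on the depth. The shortest earlier proof we know multiplies copies of the Jacobi–Anger identity and takes imaginary parts. Yüce et al. [4, App. A.2] used it without biases, and Cho et al. [5, Sec. 4.2] with biases. It is the closest work to ours, and we keep its use of complex exponentials. Sec 5 compares the arguments.

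**Frequency modulation.** The same identities are known in sound synthesis. Chowning [6] treats one modulating sine, Le Brun [7] a sum of sines, and Schottstaedt [8] also a cascade of modulators. We claim no priority for the formulas in Thrms 1–3.

**Classical tools.** Expanding an exponential and integrating termwise is the standard link between the generating function of $J_k$ and Bessel's integral [9, Ch. II]. Our existence step uses the basic norm inequality of the Wiener algebra [10, Ch. I]. Our substitution comes from Bessel's solution of Kepler's equation $\theta=y-\varepsilon\sin y$ [9, Ch. XVII]. What we add is to read a deep sinusoidal MLP as a triangular system of Kepler equations, so that one integral gives its amplitudes. We are not aware of an earlier proof along these lines.

## 3. Sinusoidal MLPs as Fourier series in their phases

This section fixes the notation and states the results for 3-layer MLPs. A hidden neuron of such a network is a function $h:\mathbb R^d\to\mathbb R$ of the form

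$$
h(\mathbf x)=\sin\Big(\sum_{j=1}^m a_j\sin(\omega_j\mathbf x+\varphi_j)+b\Big).
$$

Here, the rows $\omega_j$ of $\omega\in\mathbb R^{m\times d}$ are the input frequencies and $\varphi\in\mathbb R^m$ holds the shifts. The weights $\mathbf a\in\mathbb R^m$ form a row of the hidden matrix, and $b\in\mathbb R$ is the bias (denoted $\mathbf W_i$ and $b_i$ in [2]). All parameters are arbitrary.

We write $\mathbb E_t$ for the mean over $t\in[-\pi,\pi]$, and $\mathbb E_\theta$ for the mean over $\theta\in[-\pi,\pi]^N$. As in [2], the Bessel function of order $k\in\mathbb Z$ is defined for real $u$ by

$$
J_k(u)=\frac1\pi\int_0^\pi\cos(kt-u\sin t)\,dt=\mathbb E_t\,e^{i(u\sin t-kt)}. \tag{1}
$$

The two expressions agree because $u\sin t-kt$ is odd in $t$.

**Theorem 1.** *Every hidden neuron of a 3-layer sinusoidal MLP satisfies*

$$
h(\mathbf x)=\sum_{\mathbf k\in\mathbb Z^m}\alpha_{\mathbf k}\sin(\beta_{\mathbf k}\mathbf x+\lambda_{\mathbf k}), \tag{2}
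$$

*where $\beta_{\mathbf k}=\sum_j k_j\omega_j$, $\lambda_{\mathbf k}=\langle\mathbf k,\varphi\rangle+b$, and $\alpha_{\mathbf k}=\prod_jJ_{k_j}(a_j)$. Moreover, $\sum_{\mathbf k}|\alpha_{\mathbf k}|\le e^{|\mathbf a|_1}$, with $|\mathbf a|_1=\sum_j|a_j|$.*

In particular, (2) converges absolutely and uniformly on $\mathbb R^d$, so terms with equal frequencies may be merged. The individual amplitudes obey the following bound, in which $0^0=1$.

**Theorem 2.** *The amplitudes in (2) satisfy*

$$
|\alpha_{\mathbf k}|\le\prod_{j=1}^m\frac{(|a_j|/2)^{|k_j|}}{|k_j|!}.
$$

## 4. Theoretical analysis

We call a function $F$ on $\mathbb R^N$ a *harmonic sum* if

$$
F(\theta)=\sum_{\mathbf k\in\mathbb Z^N}c_{\mathbf k}e^{i\langle\mathbf k,\theta\rangle}
\quad\text{with}\quad
\|F\|:=\sum_{\mathbf k}|c_{\mathbf k}|<\infty.
$$

Such a series converges uniformly, and every nonconstant harmonic has mean zero. Termwise integration therefore gives

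$$
c_{\mathbf k}=\mathbb E_\theta\big[F(\theta)\,e^{-i\langle\mathbf k,\theta\rangle}\big]. \tag{3}
$$

### 4.1. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For $\theta\in\mathbb R^m$, let

$$
P(\theta)=i\sum_j a_j\sin\theta_j=\sum_j\frac{a_j}{2}\big(e^{i\theta_j}-e^{-i\theta_j}\big).
$$

Multiplying out $P^n$ produces harmonics whose coefficients have total absolute value at most $|\mathbf a|_1^n$. Hence $e^P=\sum_n P^n/n!$ regroups into a harmonic sum with $\|e^P\|\le e^{|\mathbf a|_1}$. By (3) and (1), its coefficients are the real numbers

$$
c_{\mathbf k}=\mathbb E_\theta\prod_j e^{i(a_j\sin\theta_j-k_j\theta_j)}=\prod_jJ_{k_j}(a_j).
$$

Taking the imaginary part of $e^{ib}e^{P(\theta)}$ at $\theta=\omega\mathbf x+\varphi$ gives (2). ∎

The next argument is classical, and neither expansion depends on it.

*Proof of Theorem 2.* It suffices to show $|J_k(u)|\le(|u|/2)^{|k|}/|k|!$. The evenness of the cosine and the substitution $t\mapsto\pi-t$ in (1) give $J_{-k}(u)=J_k(-u)=(-1)^kJ_k(u)$. So we may take $k\ge0$ and, by continuity, $u>0$. The case $k=0$ is clear from (1).

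For $k\ge1$, put $\psi=kt-u\sin t$. Since $\int_0^\pi(k-u\cos t)\cos\psi\,dt=[\sin\psi]_0^\pi=0$, we have

$$
kJ_k(u)+uJ_k'(u)=\frac u\pi\int_0^\pi(\cos\psi\cos t+\sin\psi\sin t)\,dt=uJ_{k-1}(u).
$$

Thus $(u^kJ_k)'=u^kJ_{k-1}$, and induction on $k$ yields

$$
u^k|J_k(u)|\le\int_0^u s^k\,\frac{(s/2)^{k-1}}{(k-1)!}\,ds=u^k\,\frac{(u/2)^k}{k!}. \qquad ∎
$$

### 4.2. Networks of any depth

Consider a sinusoidal MLP whose layers have pre-activations $\mathbf y^l\in\mathbb R^{n_l}$ given by

$$
\mathbf y^1=\omega\mathbf x+\mathbf b^0,\qquad
\mathbf y^{l+1}=\mathbf W^l\sin\mathbf y^l+\mathbf b^l,
$$

where $\mathbf b^0=\varphi$ and the sine acts entrywise. A neuron of the $L$th hidden layer is $h(\mathbf x)=\sin\big(\langle\mathbf a,\sin\mathbf y^L\rangle+b\big)$, with $\mathbf a$ a row of $\mathbf W^L$ and $b$ the matching entry of $\mathbf b^L$. Let $N=n_1+\dots+n_L$, and split each $\mathbf k\in\mathbb Z^N$ into row vectors $\mathbf k^l\in\mathbb Z^{n_l}$. The following is the generalization in the supplementary material of [2], with the mode of convergence added.

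**Theorem 3.** *Every neuron of the $L$th hidden layer satisfies*

$$
h(\mathbf x)=\sum_{\mathbf k\in\mathbb Z^N}\alpha_{\mathbf k}\sin\Big(\mathbf k^1\omega\,\mathbf x+b+\sum_{l=1}^L\langle\mathbf k^l,\mathbf b^{l-1}\rangle\Big), \tag{4}
$$

*where*

$$
\alpha_{\mathbf k}=\prod_{j=1}^{n_L}J_{k^L_j}(a_j)\;\prod_{l=1}^{L-1}\prod_{j=1}^{n_l}J_{k^l_j}\big((\mathbf k^{l+1}\mathbf W^l)_j\big)
\quad\text{and}\quad
\sum_{\mathbf k}|\alpha_{\mathbf k}|<\infty.
$$

The layers play no role in the proof. We only need that each neuron receives its inputs from earlier ones, as in the next lemma.

**Lemma 1.** *Let $\mathbf M\in\mathbb R^{N\times N}$ be strictly lower triangular and let $\mathbf v\in\mathbb R^N$. For $\theta\in\mathbb R^N$, define $\mathbf y$ by $\mathbf y=\theta+\mathbf M\sin\mathbf y$, that is,*

$$
y_j=\theta_j+\sum_{r<j}M_{jr}\sin y_r. \tag{5}
$$

*Then $G(\theta)=e^{i\langle\mathbf v,\sin\mathbf y\rangle}$ is a harmonic sum with coefficients*

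$$
c_{\mathbf k}=\prod_{j=1}^NJ_{k_j}(u_j),\qquad\text{where }\mathbf u=\mathbf v+\mathbf k\mathbf M.
$$

*Proof.* **Existence.** Harmonic sums are closed under linear combinations and products, with $\|FH\|\le\|F\|\,\|H\|$. They are therefore closed under exponentiation, since the terms of $\sum_nF^n/n!$ have total absolute value at most $e^{\|F\|}$. By (5),

$$
e^{\pm iy_j}=e^{\pm i\theta_j}\exp\Big(\pm i\sum_{r<j}M_{jr}\sin y_r\Big).
$$

Thus $\sin y_1,\dots,\sin y_N$ are harmonic sums in turn, and so is $G$.

**Amplitudes.** Substituting $\theta=\mathbf y-\mathbf M\sin\mathbf y$ in the exponent of (3) gives

$$
c_{\mathbf k}=\mathbb E_\theta\prod_{j=1}^N e^{i(u_j\sin y_j-k_jy_j)}.
$$

Average over $\theta_N$ first. By (5), this variable occurs only in $y_N$, which is a translate of it. The last factor is $2\pi$-periodic in $y_N$, so by (1) its mean is the constant $J_{k_N}(u_N)$. Averaging over $\theta_{N-1},\dots,\theta_1$, in this order, turns each remaining factor into $J_{k_j}(u_j)$ for the same reason. ∎

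*Proof of Theorem 3.* Stack $\mathbf y=(\mathbf y^1,\dots,\mathbf y^L)$. Let $\mathbf M$ have the block $\mathbf W^l$ in position $(l+1,l)$ for $l<L$, and zeros elsewhere. Then (5) holds with

$$
\theta=(\omega\mathbf x+\mathbf b^0,\mathbf b^1,\dots,\mathbf b^{L-1}).
$$

Taking $\mathbf v=(0,\dots,0,\mathbf a)$ gives $\mathbf u=(\mathbf k^2\mathbf W^1,\dots,\mathbf k^L\mathbf W^{L-1},\mathbf a)$, so the coefficients in Lemma 1 are the $\alpha_{\mathbf k}$. The imaginary part of $e^{ib}G(\theta)$ is (4). ∎

Since $\mathbf M$ may be any strictly lower triangular matrix, Lemma 1 also expands networks in which a neuron receives activations from several earlier layers. Feeding $\mathbf x$ directly to later layers only adds terms linear in $\mathbf x$ to $\theta$.

## 5. Comparisons

We first consider 3-layer MLPs. The proof in [4, 5] rests on the Jacobi–Anger identity

$$
e^{iu\sin t}=\sum_{k\in\mathbb Z}J_k(u)e^{ikt}.
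$$

This identity is Thrm 1 itself for $m=1$: its imaginary and real parts are the cases $b=0$ and $b=\pi/2$. Written in full, that proof has two stages. The first establishes the identity with absolute convergence, through a Fourier convergence theorem or the exponential series. The second multiplies $m$ Bessel series. Our proof is no longer than the exponential-series form of the first stage, and it covers every $m$.

The difference is larger for deep MLPs. The induction in [2] produces $L$ nested series and merges them into one sum over $\mathbb Z^N$. This calls for absolute convergence, which is not discussed there. It needs a further argument, because the inner Bessel arguments $\mathbf k^{l+1}\mathbf W^l$ grow with the outer index. Lemma 1 settles convergence before any Bessel function appears. Table 1 summarizes the comparison.

| Ingredient | Induction [2, 3] | Product proof [4, 5], iterated over layers | Ours |
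|---|---|---|---|
| Width-one expansion | two, quoted | one, quoted | not used |
| Even/odd splitting | yes | no | no |
| Products of Bessel series | yes | yes | no |
| Nested Bessel series (depth) | yes | yes | no |
| Absolute convergence (depth) | not discussed | needs a further argument | included |

*Table 1. What each proof of Thrms 1 and 3 requires.*

## 6. Conclusions and limitations

We proved the amplitude-phase expansion of sinusoidal MLPs, for every width and depth, by averaging over the phases of the neurons. The only property of the Bessel functions that this requires is their definition.

For 3-layer MLPs the gain is modest. If the Jacobi–Anger identity is granted, the earlier proof takes two lines, and ours is simpler only when the proof of that identity is counted. The main simplification is at general depth. Finally, Lemma 1 relies on triangularity, so it does not cover networks defined by a fixed-point equation with feedback.
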